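# The Conservatism of Price-Based Robust Resource Allocation with Cardinality Constrained Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the benefit of cardinality constrained uncertainty survives when $n$ agents, at most $\gamma$ of whom deviate, are coordinated by $d$ prices. Arbitrary convex local constraints and private variables are allowed. Every safe data-independent reformulation inflates the protection term by at least $n/\max\{\gamma,d\}$, and this factor is attained when $d\le\gamma$ or $d$ divides $n$. The case of several constraints with shared variables is reduced exactly to the case of one constraint. If a fraction $\varepsilon$ of the box protection may be added, then about $\gamma/\varepsilon$ prices suffice, up to logarithms. If the reformulation is tuned to the data of identical agents, the optimal factor has order $\sqrt{\min\{n/\gamma,(n/d)\log(en/d)\}}$. Numerical examples close the paper.

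## 1 Introduction

Distributed resource allocation is usually solved through prices [1, 2]. The agents are linked by a few constraints on sums of local quantities, and the network agrees on one multiplier for each of them. The number of these constraints sets the length of the messages.

Box uncertainty [3] preserves this structure, but it protects against all agents deviating at once. Zeng et al. [4] gave a distributed algorithm for polyhedral uncertainty. Wei et al. [5] turned to the cardinality constrained uncertainty of Bertsimas and Sim [6] in order to reduce conservatism. Their reformulation adds to each resource constraint a threshold on which all agents must agree. This threshold is a shared primal variable, so it is natural to ask: *how conservative must the allocation be if prices have to do its work?*

Two cases are immediate. One price gives the box model, which overprotects by a factor of up to $n/\gamma$. With $n$ prices the model is exact, since agreement on the threshold amounts to $n-1$ more equations. To our knowledge, the range in between has not been studied and no lower bound is known. Complexity results for mixed coupling and consensus constraints [7] take the constraints as given. Scenario aggregation and approximation [8, 9] give multiplicative guarantees in terms of the number of scenarios. Counting prices and securities is a classical theme in economics [10, 11], where the aim is efficiency over a class of preferences.

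The contributions have three parts:

1. A normal form is proved for all safe convex reformulations. It gives the exact trade-off between shared variables and prices, and the sharp bound $n/\max\{\gamma,d\}$. In particular, $\gamma$ prices achieve nothing beyond the box model.
2. When an additive error is also allowed, the number of prices is determined up to constants. For a purely additive error it is determined up to one logarithm.
3. For reformulations tuned to the data of identical agents, matching upper and lower bounds are proved for every $n$, $\gamma$ and $d$.

Several tools come from sparse recovery. The ordering argument for expanders is due to Berinde et al. [12], who also combine expanders with tests inside each bucket. Lemma 4.2(i) adapts the deterministic Count-Min sketch of [13]. The use of incoherent vectors follows [14], and Lemma 5.2 is modeled on the volume arguments of [14, 15].

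Section 2 collects the preliminaries. Section 3 formulates the problem and derives the normal form. Section 4 designs the models, and Section 5 proves the lower bounds and the main theorems. Section 6 gives examples, and Section 7 concludes.

## 2 Preliminary

### 2.1 Sum of the Largest Entries

Write $[n]=\{1,\dots,n\}$ and $y(A)=\sum_{i\in A}y_i$. Let $\mathbf 1_A$ be the indicator vector of $A$, and $\mathbf 1=\mathbf 1_{[n]}$. The entries of $y$ in decreasing order are $y_{(1)}\ge\dots\ge y_{(n)}$.

A *scenario* is a $\gamma$-element set $S\subset[n]$, and $\mathcal S$ is the set of scenarios. Let $\chi_i(S)=1$ if $i\in S$ and $\chi_i(S)=0$ otherwise. Inequalities between functions on $\mathcal S$ are pointwise. For a probability distribution $\lambda$ on $\mathcal S$, the mean of $g$ is written $\lambda(g)$. The protection term is

$$T(y)=\max_{S\in\mathcal S}y(S)=\min_{z\in\mathbb R}\Big\{\gamma z+\sum_i(y_i-z)_+\Big\},\tag{1}$$

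where the minimum is attained at $z=y_{(\gamma)}$.

**Lemma 2.1.** Let $N(y)=\sum_jw_jy_{(j)}$. Every $y\ge0$ can be written as $\sum_j\tau_j\mathbf 1_{A_j}$ with $\tau_j\ge0$ and $N(y)=\sum_j\tau_jN(\mathbf 1_{A_j})$. Hence a sublinear function that is at most $N$ on indicator vectors is at most $N$ on $\mathbb R^n_+$.

*Proof.* Take nested sets $A_j$ carrying the $j$ largest entries, and $\tau_j=y_{(j)}-y_{(j+1)}$ with $y_{(n+1)}=0$. ∎

### 2.2 Multipliers

**Lemma 2.2** [16, Theorem 28.2]. Let $X$ be a finite-dimensional convex set, and let $\Lambda$ be a linear map that vanishes at a relative interior point of $X$. If a linear function $f$ satisfies $f\le b$ on $X\cap\ker\Lambda$, then there is a vector $\pi$ with $f(x)\le b+\pi\cdot\Lambda x$ on $X$.

We also use the fact that a linear map sends the relative interior of a convex set onto that of its image [16, Theorem 6.6].

### 2.3 Expanders

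**Lemma 2.3** [17, Theorem 13.6]. Fix $0<\eta<1/2$. For $1\le s\le n$ there are an integer $D\ge1$ and a list of $R=O_\eta(s\log(en/s))$ subsets of $[n]$, called pools, with two properties. Every $i$ lies in exactly $D$ pools. Every set $A$ with $|A|\le s$ meets at least $(1-\eta)D|A|$ pools.

## 3 Problem Formulation

Consider $M$ scalar resource constraints, called rows. In the notation of [5], $M=mq$. The robust problem is

$$\min_{x_i\in\Omega_i}\sum_if_i(x_i)\quad\text{s.t.}\quad T(y^l)\le t^l,\quad y_i^l\ge\hat a_i^l|x_i^l|,\quad t^l=\sum_i(b_i^l-a_i^lx_i^l),\quad l\in[M].$$

Here $x_i^l$ is the coordinate of $x_i$ that enters row $l$. We call $y_i^l$ the exposure of agent $i$ and $t^l$ the nominal slack.

**Definition 3.1.** A *$(k,d)$-model* consists of convex sets $G_i\subset\mathbb R^M_+\times\mathbb R^k\times\mathbb R^d$ and a matrix $C\in\mathbb R^{d\times M}$. It *accepts* $(y,t)$ if there are $z,r_1,\dots,r_n$ with

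$$(y_i,z,r_i)\in G_i\quad(i\in[n]),\qquad\sum_ir_i=Ct.\tag{2}$$

It is *safe* if acceptance implies $T(y^l)\le t^l$ for all $l$. It has *conservatism* $\alpha\ge1$ if it is safe and accepts whenever $\alpha T(y^l)\le t^l$ for all $l$.

Such a model has $k$ shared variables and $d$ prices. Since $t$ is a sum of local terms, (2) is a constraint of resource allocation type for all data $a,\hat a,b$. Private variables are included by projection. Convex coupling inequalities $\sum_i\varphi_i\le Ct$ are included through the local constraints $r_i\ge\varphi_i$. With conservatism $\alpha$, the optimal cost lies between the robust optima for the deviations $\hat a$ and $\alpha\hat a$.

Formula (1) gives an exact $(M,M)$-model, which is essentially the reformulation of [5]. Only that reformulation is used here. The optimality condition (7e) of [5] keeps just the sum of the local inequalities $y_i\le z+w_i$, and this relaxation is unsafe: it accepts $y=\mathbf 1_{\{1\}}$ with $t=\gamma/n$.

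**Assumption 3.1.** The budget $\gamma$ is an integer with $1\le\gamma<n$, and $0\le k<M\le d$.

A *payoff space* is a linear space $E$ of functions on $\mathcal S$ that contains the constants. For $y\ge0$, define

$$P_E(y)=\min\Big\{t\in\mathbb R:\ g_i\in E,\ \ g_i\ge y_i\chi_i,\ \ \sum_ig_i=t\Big\}.\tag{3}$$

In words, each agent buys a portfolio in $E$ that covers its own deviation in every scenario, and the portfolios add up to the slack. The equality may be replaced by $\le$, since the difference can be added to $g_1$. The function $P_E$ is sublinear and nondecreasing, and $T\le P_E\le\|\cdot\|_1$. The constraints in (3) form a safe one-row $(0,\dim E)$-model, which accepts exactly when $t\ge P_E(y)$.

The next lemma reduces every model to this form.

**Lemma 3.1.** Let a safe $(k,d)$-model accept $(0,0)$. Then there are a set $B$ of $k$ rows and payoff spaces $E_l$, $l\notin B$, such that

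$$\sum_{l\notin B}\dim E_l\le d-k,$$

and every accepted $(y,t)$ that vanishes outside a row $l\notin B$ satisfies $t^l\ge P_{E_l}(y^l)$.

*Proof.* Let $\Sigma$ be the convex set of solutions $\sigma=(y,t,z,r_1,\dots,r_n)$ of (2). Translate $z$ and the $r_i$ so that $0\in\Sigma$. Replace each $G_i$ by the corresponding projection of $\Sigma$. This leaves $\Sigma$ unchanged, and a relative interior point of $\Sigma$ now projects into the relative interior of every $G_i$.

Fix $l$ and $S$. Apply Lemma 2.2 on $\prod_iG_i\times\mathbb R^M\times\mathbb R^k$ to the equations $\sum_ir_i=Ct$ and $z_i=z$. By safety, there are multipliers such that, on this set,

$$y^l(S)-t^l\le\pi^l_S\cdot\Big(\sum_ir_i-Ct\Big)+\sum_i\mu^l_{S,i}\cdot(z_i-z).$$

Since $t$ and $z$ are free, $\pi^l_S\cdot Ct=t^l$ for all $t$, and $\sum_i\mu^l_{S,i}=0$. In particular, $C$ is injective.

Define $g_i^l[\sigma](S)=\pi^l_S\cdot r_i+\mu^l_{S,i}\cdot z$, which is linear in $\sigma$. Placing all agents except $i$ at the origin gives the first of the relations

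$$g_i^l[\sigma]\ge y_i^l\chi_i,\qquad\sum_ig_i^l[\sigma]=t^l\qquad(\sigma\in\Sigma),\tag{4}$$

and the two identities above give the second. Let $\Sigma_l$ be the set of solutions whose $y$ and $t$ vanish outside row $l$. Nonnegative functions with sum zero vanish. So (4) shows that $g_i^l$ is zero on the span of $\Sigma_{l'}$ whenever $l'\ne l$.

Let $Z_l\subset\mathbb R^k$ be the span of the $z$-components of $\Sigma_l$. Choose a set $B$ of $k$ rows with $\sum_{l\in B}Z_l=\sum_lZ_l$. Define

$$\Psi:\mathbb R^d\to\bigoplus_{l\notin B}\mathbb R^{\mathcal S},\qquad\Psi(r)=(S\mapsto\pi^l_S\cdot r)_{l\notin B}.$$

Then $\Psi(Ct)=(t^l)_{l\notin B}$. As $C$ is injective, $\Psi$ has rank at most $d-k$. Let $E_l$ be the intersection of the image of $\Psi$ with the $l$-th summand. Each $E_l$ contains the constants, and their dimensions add up to at most $d-k$.

Finally, let $\sigma\in\Sigma_l$ with $l\notin B$. Choose $\sigma'$ in the span of $\bigcup_{l'\in B}\Sigma_{l'}$ with the same $z$-component. For $l'\notin B$, component $l'$ of $\Psi(r_i-r_i')$ is $g_i^{l'}[\sigma-\sigma']=g_i^{l'}[\sigma]$, which is zero unless $l'=l$. Hence $g_i^l[\sigma]\in E_l$, and (4) gives $t^l\ge P_{E_l}(y^l)$. ∎

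A designer who knows the data may do better than Definition 3.1 allows. To measure this, take one row and identical agents with $x_i\ge0$, $a\ge\hat a>0$ and total resource $b>0$. Put $y=\hat ax$, $c=a/\hat a\ge1$ and

$$K_\alpha=\{y\ge0:\ c\|y\|_1+\alpha T(y)\le b\}.$$

**Definition 3.2.** A *tuned model with $d$ prices* is a set

$$K=\Big\{y:\ \exists r_i,\ (y_i,r_i)\in G_i,\ \sum_ir_i=0\Big\},$$

where the convex sets $G_i\subset\mathbb R_+\times\mathbb R^d$ may depend arbitrarily on the data. It has conservatism $\alpha\ge1$ if $K_\alpha\subset K\subset K_1$.

## 4 Model Design

In this section, two one-row models without shared variables are constructed.

The first aggregates agents, much as [8] aggregates scenarios. Let $\gamma\le d\le n$ and $n=ud+v$ with $0\le v<d$. Split the agents into $d$ disjoint pools of sizes $u$ and $u+1$, and let $Y_j$ be the total exposure of pool $j$. Give agent 1 a private vector $w\in\mathbb R^d_+$, and impose

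$$Y_j-w_j+\frac1\gamma\sum_{j'}w_{j'}\le\frac t\gamma\qquad(j\in[d]).\tag{5}$$

**Lemma 4.1.** Model (5) has conservatism $u+\min\{1,v/\gamma\}$.

*Proof.* Adding any $\gamma$ of the inequalities shows that any $\gamma$ pool totals sum to at most $t$. Every scenario is covered by $\gamma$ pools, so the model is safe.

Conversely, suppose the $\gamma$ largest totals sum to at most $t$. Then $w_j=(Y_j-Y_{(\gamma)})_+$ satisfies (5), by (1). Any $\gamma$ pools contain at most $\gamma u+\min\{\gamma,v\}$ agents, and any $j\ge\gamma$ exposures sum to at most $(j/\gamma)T(y)$. The claim follows. ∎

The second model uses overlapping pools. In case (ii) below, it is exact whenever at most $s$ agents are exposed.

**Lemma 4.2.** Let $\gamma\le s\le n$. There is a payoff space $E$ with

$$P_E(y)\le\beta\Big(T(y)+\frac\gamma s\sum_{j>s}y_{(j)}\Big)\qquad(y\ge0)\tag{6}$$

in each of the following cases:

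(i) $\beta>1$ is fixed and $\dim E=O_\beta(s\log(en/s))$;

(ii) $\beta=1$ and $\dim E=O(s\log^2(en/s))$.

*Proof.* It suffices to obtain $P_E(\mathbf 1_A)\le\beta\gamma$ for $|A|\le s$. Indeed, averaging over $s$-element subsets then gives $P_E(\mathbf 1_A)\le\beta\gamma|A|/s$ for larger $A$. Together with $P_E(\mathbf 1_A)\le|A|$ and Lemma 2.1, this yields (6).

Take pools from Lemma 2.3. Let $W$ be a matrix whose rows include $\mathbf 1$ and the indicators of the pools. Let $E$ consist of the functions $S\mapsto w(S)$ with $w$ in the row space of $W$. By linear programming duality,

$$P_E(\mathbf 1_A)=\sum_{i\in A}\lambda_i(\chi_i)$$

for some probability distributions $\lambda_1,\dots,\lambda_n$ that agree on $E$. Put $p^i_j=\lambda_i(\chi_j)$ and $p=p^1$. Each $p^i$ is nonnegative with sum $\gamma$, and $Wp^i=Wp$. We must bound $\sum_{i\in A}p_i^i$.

Given numbers $\delta_i\ge0$, order $A$ by decreasing $\delta_i$. The *leader* of a pool meeting $A$ is its first member in this order. Let $D_i$ be the number of pools led by $i$. The first $j$ members of $A$ lead all the pools that they meet, hence at least $(1-\eta)Dj$ pools. Summation by parts gives

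$$\sum_{i\in A}D_i\delta_i\ge(1-\eta)D\sum_{i\in A}\delta_i.\tag{7}$$

(i) Choose $\eta$ with $1/(1-\eta)\le\beta$, use no further rows, and set $\delta_i=p_i^i$. If $i$ leads the pool $Q$, then $\delta_i\le p^i(Q)=p(Q)$. So the left side of (7) is at most $\sum_Qp(Q)=D\gamma$, which gives $\sum_{i\in A}\delta_i\le\beta\gamma$.

(ii) Take $\eta=1/3$. For each pool $Q$, choose unit vectors $v_j^Q$, $j\in Q$, whose pairwise inner products have absolute value at most $1/5$. Normalized random sign vectors achieve this in dimension $O(\log(2+|Q|))$, by Hoeffding's inequality. Append to $W$ the rows of the maps $\xi\mapsto\sum_{j\in Q}\xi_jv_j^Q$. Since $R\ge2Ds/3$, the mean pool size $nD/R$ is at most $3n/(2s)$. Concavity of the logarithm now gives the stated dimension.

For $\xi\in\ker W$ and $i\in Q$, take the inner product with $v_i^Q$ and use $\xi(Q)=0$ to get

$$5|\xi_i|\le\sum_{j\in Q\setminus\{i\}}|\xi_j|=-\xi_i+2\sum_{j\in Q\setminus\{i\}}(-\xi_j)_+.$$

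Thus $2|\xi_i|\le\sum_{j\in Q\setminus\{i\}}(-\xi_j)_+$. Apply this to each $\xi=p^{i'}-p$, for which $(-\xi_j)_+\le p_j$. With $\delta_i=\max_{i'}|p_i^{i'}-p_i|$, it follows that

$$2\delta_i\le\sum_{j\in(Q\cap A)\setminus\{i\}}\delta_j+p(Q\setminus A).$$

Sum this over the pools meeting $A$, with $i$ the leader of $Q$:

$$2\sum_{i\in A}D_i\delta_i\le\sum_{i\in A}(D-D_i)\delta_i+D\,p([n]\setminus A).$$

By (7), $3\sum_{i\in A}D_i\delta_i\ge2D\sum_{i\in A}\delta_i$, so $\sum_{i\in A}\delta_i\le p([n]\setminus A)$. Therefore

$$\sum_{i\in A}p_i^i\le p(A)+p([n]\setminus A)=\gamma.\qquad∎$$

These models are linear programs of polynomial size. The local constraint in (3) reads $T(y_i\mathbf 1_{\{i\}}-w)\le0$, and (1) expresses it with private variables.

## 5 Main Result

In this section, the lower bounds are proved and matched with the designs of Section 4.

**Lemma 5.1.** Let $E$ be a payoff space with $\dim E\le d$, and let $t=P_E(\mathbf 1)$. Then

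(a) $t\ge\gamma n/\max\{\gamma,d\}$;

(b) $t\ge r\gamma$ for every positive integer $r$ with $n\ge\gamma+(r-1)(d+\gamma-1)$;

(c) $t\ge\gamma+1$ if $d<n$.

*Proof.* Take $g_i\in E$ with $g_i\ge\chi_i$ and $\sum_ig_i=t$. Evaluating at each scenario shows that

$$\theta\ge0\ \text{ and }\ \sum_i\theta_ig_i=\tau\in\mathbb R\quad\Longrightarrow\quad T(\theta)\le\tau.\tag{8}$$

(a) The polyhedron $\{\theta\ge0:\sum_i\theta_ig_i=t\}$ contains $\mathbf 1$, is bounded by (8), and has at most $d$ independent equations. A vertex maximizing $\sum_i\theta_i$ has at most $d$ nonzero entries, whose sum is at least $n$. Hence $t\ge T(\theta)\ge n\min\{1,\gamma/d\}$.

(b) Use induction on $r$, allowing $n=\gamma$. The case $r=1$ is (8) with $\theta=\mathbf 1$. For $\delta>0$, the polytope

$$\Big\{\theta\in[0,1+\delta]^n:\ \sum_i\theta_ig_i=\gamma\Big\}$$

contains $(\gamma/t)\mathbf 1$. A vertex has at most $d$ entries strictly between the bounds. By (8), it has at most $\gamma-1$ entries equal to $1+\delta$. Its support $J$ thus satisfies $|J|\le d+\gamma-1$ and $(1+\delta)\sum_{i\in J}g_i\ge\gamma$.

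Some set $J$ occurs for arbitrarily small $\delta$, and for this set $\sum_{i\notin J}g_i\le t-\gamma$. Restrict $E$ to the scenarios that avoid $J$. The induction hypothesis for the remaining agents gives $t-\gamma\ge(r-1)\gamma$.

(c) There is $\xi\ne0$ with $\sum_i\xi_ig_i=0$. Since $t>0$, $\xi$ is not a multiple of $\mathbf 1$. So some linear combination $\theta$ of $\xi$ and $\mathbf 1$ has largest entry 1 and smallest entry 0. Applying (8) to $\theta$ and $\mathbf 1-\theta$ gives

$$t\ge T(\theta)+T(\mathbf 1-\theta)=\gamma+\sum_{j\le\gamma}\theta_{(j)}-\sum_{j>n-\gamma}\theta_{(j)}\ge\gamma+\theta_{(1)}-\theta_{(n)}=\gamma+1,$$

where the last inequality uses $\gamma<n$. ∎

Define $\kappa(d)=\inf\{P_E(\mathbf 1)/\gamma:\ E\text{ a payoff space},\ \dim E\le d\}$.

**Theorem 5.1.** Under Assumption 3.1, the infimum of the conservatism over all $(k,d)$-models is

$$\kappa(d'),\qquad d'=\Big\lfloor\frac{d-k}{M-k}\Big\rfloor.$$

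An exact model exists if and only if $d\ge k+n(M-k)$. The function $\kappa$ has the following properties.

(i) If $d\le\gamma$, then $\kappa(d)=n/\gamma$. In fact, $P_E=\|\cdot\|_1$ whenever $\dim E\le\gamma$.

(ii) If $\gamma\le d\le n$, then $n/d\le\kappa(d)\le\lceil n/d\rceil$. Writing $n=ud+v$ with $0\le v<d$, we have $\kappa(d)=\lceil n/d\rceil$ if $v=0$ or $v>(u+1)(\gamma-1)$.

(iii) $\kappa(n-1)=1+1/\gamma$.

*Proof.* For every payoff space,

$$P_E(\mathbf 1_A)\le\min\{|A|,P_E(\mathbf 1)\}\le\frac{P_E(\mathbf 1)}\gamma\,T(\mathbf 1_A).$$

By Lemma 2.1, the least conservatism of model (3) is $P_E(\mathbf 1)/\gamma$.

Given a $(k,d)$-model with conservatism $\alpha$, Lemma 3.1 provides a row $l\notin B$ with $\dim E_l\le d'$. The model accepts $y^l=\mathbf 1$, $t^l=\alpha\gamma$ with all other rows zero, so $\alpha\ge\kappa(d')$. Conversely, treat $k$ rows by (1), with one threshold and one price each, and treat the other rows by (3), with $d'$ prices each. This proves the formula.

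If $\dim E\le\gamma$, Lemma 5.1(a) gives $P_E(\mathbf 1)=n$. For $0\le y\le\mathbf 1$ we then have

$$n\le P_E(y)+P_E(\mathbf 1-y)\le P_E(y)+n-\|y\|_1,$$

and (i) follows by homogeneity. The upper bounds in (ii) and (iii) follow from Lemma 4.1. The lower bounds are Lemma 5.1(a), (b) with $r=u+1$, and (c). Finally, Lemma 5.1(c) and Lemma 4.1 show that exactness is possible if and only if $d'\ge n$. ∎

One more lower bound serves both remaining theorems. The functions $\nu_i$ in it absorb the extra freedom of tuned models.

**Lemma 5.2.** Let $E$ be a payoff space and $\beta\ge1$. Let $h\ge\gamma$ and $j$ be integers with $4\beta h<j\le n$. Let $\nu_1,\dots,\nu_n\ge0$ be functions on $\mathcal S$ with $\sum_i\nu_i\le\gamma/8$. Suppose that for every $j$-element set $A$ there are $g_i\in E$, $i\in A$, with $g_i\ge\chi_i-\nu_i$ and $\sum_{i\in A}g_i\le\beta\gamma$. Then

$$\dim E-1\ge\frac h2\log_2\frac n{4j}.$$

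*Proof.* Let $\Pi$ be the set of restrictions to $E$ of probability distributions on $\mathcal S$. It is a polytope of dimension at most $\dim E-1$. Call $i$ *heavy* at $\pi\in\Pi$ if some distribution $\lambda$ with restriction $\pi$ has $\lambda(\chi_i-\nu_i)\ge\gamma/(4h)$.

Fewer than $j$ agents are heavy at any $\pi$. Otherwise a set $A$ of $j$ heavy agents would give

$$\beta\gamma\ge\sum_{i\in A}\pi(g_i)\ge\frac{j\gamma}{4h}>\beta\gamma.$$

For an $h$-element set $H$, let $\lambda_H$ be uniform on the scenarios inside $H$, and put

$$\Pi_H=\tfrac12\lambda_H|_E+\tfrac12\Pi\subset\Pi.$$

Each $\pi\in\Pi_H$ is the restriction of some $\lambda=(\lambda_H+\lambda')/2$. This distribution has $\lambda(\chi_i)\ge\gamma/(2h)$ for all $i\in H$, and $\lambda(\nu_i)>\gamma/(4h)$ for at most $h/2$ agents. So at least half of $H$ is heavy at $\pi$.

For fixed $\pi$ and uniformly random $H$, a union bound therefore gives

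$$\Pr[\pi\in\Pi_H]\le2^h(j/n)^{h/2}=(4j/n)^{h/2}.$$

On the other hand, every $\Pi_H$ fills a fraction $2^{-\dim\Pi}$ of the volume of $\Pi$. Averaging over $\pi\in\Pi$ proves the claim. ∎

**Theorem 5.2.** Fix $\alpha\ge1$, and let $8\alpha\gamma/n\le\varepsilon\le1/9$. Let $d^*$ be the least $d$ for which some safe one-row $(0,d)$-model accepts whenever $t\ge\alpha T(y)+\varepsilon\|y\|_1$. If $\alpha>1$, then

$$d^*=\Theta_\alpha\Big(\frac\gamma\varepsilon\log\frac{\varepsilon n}\gamma\Big).$$

If $\alpha=1$, the same lower bound holds, and $d^*=O\big(\frac\gamma\varepsilon\log^2\frac{\varepsilon n}\gamma\big)$. A $(k,d)$-model with this guarantee in all $M$ rows exists if and only if $d\ge k+(M-k)d^*$.

*Proof.* By Lemma 3.1, $d^*$ is the least dimension of a payoff space with $P_E\le\alpha T+\varepsilon\|\cdot\|_1$. The statement on $M$ rows follows as in Theorem 5.1. The upper bounds follow from Lemma 4.2 with $\beta=\min\{\alpha,2\}$ and $s=\lceil2\gamma/\varepsilon\rceil$.

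For the lower bound, put $h=\lfloor\gamma/(9\varepsilon)\rfloor\ge\gamma$ and $j=\lfloor9\alpha h\rfloor$. Then $8\alpha h<j\le\alpha\gamma/\varepsilon\le n/8$, and $P_E(\mathbf 1_A)\le2\alpha\gamma$ for $|A|=j$. Lemma 5.2 with $\beta=2\alpha$ and $\nu_i=0$ gives

$$d^*-1\ge\frac\gamma{36\varepsilon}\log_2\frac{\varepsilon n}{4\alpha\gamma}.\qquad∎$$

**Theorem 5.3.** For $1\le d\le n$, the infimum of the conservatism over tuned models with $d$ prices is

$$\Theta\left(\sqrt{\min\Big\{\frac n\gamma,\ \frac nd\log\frac{en}d\Big\}}\right).$$

The constants are absolute. In particular, they do not depend on $c\ge1$ or $b>0$.

*Proof.* Put $\ell_j=b/(cj+\alpha\min\{j,\gamma\})$. By Lemma 2.1, $K_\alpha$ is the convex hull of $0$ and the points $\ell_{|A|}\mathbf 1_A$ with $A\neq\emptyset$.

i) *Upper bound.* Let $E$ satisfy (6) with $\beta=2$ and $\dim E\le d$. The space of constants does so with $s=\gamma$. Lemma 4.2(i) does so with $s=\lfloor c_0d/\log(en/d)\rfloor$, for a small absolute constant $c_0$, whenever this number is at least $\gamma$. Take the larger of the two values of $s$. It suffices to reach $\alpha=4\sqrt{n/s}$.

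Freeze the threshold at $z=\alpha\ell_n/2$, and set

$$K=\{y\ge0:\ c\|y\|_1+\gamma z+P_E((y-z\mathbf 1)_+)\le b\}.$$

This convex set is a tuned model. Its coupling is $\sum_ig_i=0$ in $E$, and its local constraints are

$$g_i\ge(y_i-z)_+\chi_i+cy_i+(\gamma z-b)/n.$$

It contains $0$. It lies in $K_1$ because $T(y)\le\gamma z+T((y-z\mathbf 1)_+)$.

Let $|A|=j\ge1$ and $m=\min\{j,\gamma\}$. The point $\ell_j\mathbf 1_A$ lies in $K$ if

$$\gamma z+(\ell_j-z)_+P_E(\mathbf 1_A)\le\alpha m\ell_j.\tag{9}$$

Since $j/m\le n/\gamma$, we have $m\ell_j\ge\gamma\ell_n$ and $j\ell_j\le n\ell_n$. The first inequality gives $\gamma z\le\alpha m\ell_j/2$, which settles the case $\ell_j\le z$. If $\ell_j>z$, the second inequality gives $j<2n/\alpha$, and (6) yields

$$P_E(\mathbf 1_A)\le2m\max\{1,2n/(\alpha s)\}\le\alpha m/2.$$

So (9) holds in both cases, and $K_\alpha\subset K$.

ii) *Lower bound.* Let a tuned model have conservatism $\alpha$. Put $h=\lfloor n/(48\alpha^2)\rfloor$. If $h<\gamma$, then $\alpha^2>n/(48\gamma)$ and the bound holds. Assume $h\ge\gamma$, and put $j=\lfloor5\alpha h\rfloor$. Then $4\alpha h<j\le n/(8\alpha)$.

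Translate the $r_i$ so that $(\ell_n,0)\in G_i$ for all $i$. Replace the $G_i$ by the projections of the solution set, as in Lemma 3.1. Since $K\subset K_1$, Lemma 2.2 gives vectors $\pi_S\in\mathbb R^d$ with

$$\sum_i\big[(c+\chi_i(S))y_i-\pi_S\cdot r_i\big]\le b\quad\text{on }\prod_iG_i.$$

Define $\nu_i$ by

$$\ell_j\nu_i(S)=\sup_{G_i}\big[(c+\chi_i(S))y_i-\pi_S\cdot r_i\big]-c\ell_n.$$

Then $\nu_i\ge0$ and $\ell_j\sum_i\nu_i\le b-cn\ell_n=\alpha\gamma\ell_n$. Using $c\ge1$, we obtain

$$\sum_i\nu_i\le\alpha\gamma\,\frac{cj+\alpha\gamma}{cn+\alpha\gamma}\le\frac{\alpha\gamma(j+\alpha\gamma)}n\le\frac{6\alpha^2h\gamma}n\le\frac\gamma8.$$

Let $E$ be spanned by the constants and the functions $S\mapsto\pi_S\cdot r$, so that $\dim E\le d+1$. For $|A|=j$, take a solution $(y,r)$ with $y=\ell_j\mathbf 1_A$, and define $g_i\in E$ by

$$\ell_jg_i(S)=\pi_S\cdot r_i-cy_i+c\ell_n.$$

By the definition of $\nu_i$, the function $g_i+\nu_i$ is nonnegative for every $i$, and it is at least $\chi_i$ for $i\in A$. Moreover,

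$$\sum_{i\in A}g_i\le\sum_{i=1}^n(g_i+\nu_i)\le\frac{b-cj\ell_j}{\ell_j}=\alpha\gamma.$$

Lemma 5.2 with $\beta=\alpha$ now gives

$$d\ge\frac h2\log_2(2\alpha)\ge\frac n{192\alpha^2}\log_2(2\alpha).$$

Hence $\alpha^2\ge\max\{1,n/(192d)\}$, so $\log_2(2\alpha)=\Omega(\log(en/d))$. Substituting this back gives $\alpha^2=\Omega((n/d)\log(en/d))$. ∎

## 6 Numerical Examples

All values in this section are exact. For one row with $n=1000$, $\gamma=10$ and no shared variable, Theorem 5.1 gives:

| Prices $d$ | 1 to 10 | 100 | 250 | 500 to 981 | 999 | 1000 |
|---|---|---|---|---|---|---|
| Least conservatism | 100 | 10 | 4 | 2 | 1.1 | 1 |

Thus dropping 19 of the 1000 prices already doubles the protection at equal exposures.

The example of [5] has $n=4$, $\gamma=2$ and $M=4$. With three thresholds instead of four, the least conservatism for $d=4,5,6,7$ is $2,\,2,\,3/2,\,1$. With no threshold, an exact model needs 16 prices.

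The condition on $v$ in Theorem 5.1(ii) cannot simply be dropped. Let $n=5$, $\gamma=2$, $d=3$ and $\phi=(1+\sqrt5)/2$. The five cyclic shifts of $(1,\phi,1,0,0)$ span a space of dimension three, because $1+\phi\zeta+\zeta^2$ vanishes at $\zeta=e^{\pm4\pi\mathrm i/5}$. For each pair $S$, choose a shift that dominates $\mathbf 1_S$, and let $g_i(S)$ be its $i$-th entry. Then $g_i\ge\chi_i$ and $\sum_ig_i=2+\phi$, so

$$\kappa(3)\le1+\phi/2<2=\lceil5/3\rceil.$$

## 7 Conclusion

The conservatism of price coordination under cardinality constrained uncertainty has been quantified. In an exact data-independent reformulation, each shared threshold is worth $n-1$ prices. With $d\le n$ prices and no threshold, the optimal factor is $n/\max\{\gamma,d\}$ up to rounding. Tuning to the data of identical agents lowers it to roughly its square root, and no further. Overlapping pools give small additive errors with far fewer prices.

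These results count coupling constraints and make no claim about iterations or bits. Three questions remain open: the value of $\kappa$ within the rounding gap, the second logarithm in Theorem 5.2 for $\alpha=1$, and tuned models for unequal agents.
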